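\documentclass[11pt]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\Ex}{\mathbb E}
\newcommand{\one}{\boldsymbol 1}

\begin{document}

\begin{center}
{\bf\Large Dimension-Free Regret in Polylogarithmic Memory\\[1mm]
for Oblivious Euclidean-Bounded Costs on the Simplex}\\[4mm]
{\large Claude. Autonomous unpublished manuscript}
\end{center}

\section*{Abstract}

\noindent Anderson and Leith showed that on the $d$-simplex, for costs of Euclidean norm at most $L$, lazy Subgradient combines $O(L\sqrt N)$ regret with $O(L^2/\Delta)$ i.i.d pseudo-regret. Neither bound mentions $d$, but the algorithm stores $d$ numbers. We construct a randomised algorithm that, given $L$, keeps only $O(\log^7 N\,\log (dN))$ bits between turns and has both order bounds. The first holds in expectation against an oblivious opponent, and the second holds when the optimal vertex is unique. The best earlier regret bound we know for polylogarithmic memory is $\widetilde O(L\sqrt{dN})$. We also prove that laziness must be given up. If the expected action is determined, even approximately, by the turn number and the sum of past costs, then $O(L\sqrt N)$ regret needs $\Omega(\min\{d,N\})$ bits.

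\section{Introduction}

This paper asks how much of the past an algorithm must remember to do as well as Subgradient on the simplex. Anderson and Leith \cite{AL19} proved that lazy Subgradient is \emph{universal}, meaning it has the optimal order bound for both adversarial and i.i.d costs, and that under a Euclidean bound on the costs neither guarantee depends on the dimension. We show that against an oblivious opponent the dimension can be removed from the memory too, apart from the $\log d$ bits it takes to name a vertex. This is unexpected for two reasons: (i) under the usual $\infty$-norm bound, optimal regret needs memory almost linear in $d$ \cite{SWXZ}, and (ii) under the Euclidean bound, as we show, every lazy algorithm still needs linear memory over long horizons.

The game is as follows. On turn $n$ the player picks a point $x_n$ of the simplex in $\RR^d$, then sees a cost vector $b_n$ with $\|b_n\|\le L$ and pays $b_n\cdot x_n$. The \emph{regret} against the vertex $e_j$ is $\sum_{n=1}^N b_n\cdot(x_n-e_j)$. The opponent is \emph{oblivious} if the costs do not depend on the player's coins. When the costs are i.i.d with mean $a$, the \emph{pseudo-regret} is $\Ex\sum_{n=1}^N a\cdot(x_n-x^*)$, where $x^*$ minimises $a\cdot x$. The gap between the best and second-best mean costs is $\Delta$. The \emph{memory} is the number of bits carried from one turn to the next.

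We give one algorithm with memory $O(\log^7N\,\log(dN))$, expected regret $O(L\sqrt N)$ against oblivious opponents, and pseudo-regret $O(L^2/\Delta)$ for i.i.d costs with a unique optimal vertex. The last two bounds hide only absolute constants.

\subsection{Related Work}

Mourtada and Ga\"iffas \cite{MG} proved that Hedge is universal. Anderson and Leith proved it for lazy Subgradient on the simplex \cite{AL19}, and later on all polytopes, with several optimal vertices allowed \cite{AL20}. They also showed that greedy Subgradient is not universal \cite{AL19}. Both Hedge and lazy Subgradient store the whole sum $b_1+\dots+b_n$.

The study of memory for this game began with Srinivas, Woodruff, Xu and Zhou \cite{SWXZ}. For costs in $[0,1]^d$ they showed that $S$ bits force regret $\Omega(\min\{N,\sqrt{dN/S}\})$, even for i.i.d costs. Peng and Zhang \cite{PZ} gave the first algorithm with sublinear memory and regret against an oblivious opponent, and \cite{ACNS} improved it. Peng and Rubinstein \cite{PR} reached $\widetilde O(\sqrt{dN/S})$ for $\mathrm{polylog}(dN)\le S\le d$, which is optimal on the cube. Braverman et al.\ \cite{BGWWZ} have since studied sliding windows and limited feedback.

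The closest work to ours is \cite{PR}, which asks whether structure in the costs allows better trade-offs. For costs in the Euclidean ball their theorem gives $\widetilde O(L\sqrt{dN/S})$. This says nothing once $d\ge NS$, and it needs nearly $d$ bits to reach the rate of Subgradient. Our bound has no factor $\sqrt d$. Since the cube lies in the ball of radius $\sqrt d$, it also recovers the rate $\sqrt{dN}$ on the cube with polylogarithmic memory, by a different proof. Their bound holds with high probability and their algorithm reads each cost vector in one pass. We bound expectations and count only the memory between turns.

Peng and Rubinstein also prove that sublinear regret against an adaptive opponent needs $\widetilde\Omega(\sqrt d)$ bits. Rescaling the costs does not change this, so our restriction to oblivious opponents cannot be dropped.

\subsection{Results and Contribution}

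Theorem \ref{main} is the main construction. For known $N$ and $L$ and an oblivious opponent, it gives expected regret at most $4L\sqrt N+3L$ with polylogarithmic memory. For comparison, the bound in \cite{AL19} with unlimited memory is $2L\sqrt N+\sqrt2L$. Theorem \ref{universal} removes the need to know $N$ and adds the $O(L^2/\Delta)$ pseudo-regret bound for a unique optimal vertex. In that case the algorithm, like Subgradient, almost surely settles on the optimal vertex after finitely many turns. The constants in the memory bound are large and we have not tried to make them practical.

Theorem \ref{lazy} is the lower bound for lazy algorithms. In \cite{AL19} laziness is what makes Subgradient universal. Theorem \ref{lazy} shows that it also forces memory $\Omega(\min\{d,N\})$. Theorems \ref{det} and \ref{qnorm} show that randomness is needed, and that the Euclidean norm cannot be replaced by a $q$-norm with $q>2$. The lower bounds in these two theorems are rescaled forms of known ones, and we include short proofs for our model.

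Several ingredients come from elsewhere. Keeping a sampled pool of vertices, and dropping those that the pool as a whole has matched, is the approach of \cite{SWXZ,PZ,PR}. Our counters follow Page's recursion \cite{Page}. Our actions come from greedy Subgradient \cite{Z} with per-coordinate step sizes as in \cite{SM}. Using a random sample to shrink a set of violated constraints is in the spirit of Clarkson \cite{C}. Switching algorithms when a test fails follows \cite{BS}. What we believe is new is the layered construction of a price in Algorithm 1, together with Lemmas \ref{finance} and \ref{contract}. These show the price is low enough for the player to earn and high enough that few vertices beat it.

\section{Terminology and Notation}

We write $x(j)$ for the coordinates of $x\in\RR^d$ and call $j\in\{1,\dots,d\}$ a \emph{label}. The all-ones vector is $\one$, the Euclidean norm is $\|\cdot\|$, and $y_+=\max\{y,0\}$. Arbitrary cost vectors are written $b_n$ and i.i.d ones $a_n$. Except in Section \ref{beyond} they have norm at most $L$, and the player knows $L$. The simplex has diameter $\sqrt2$, so the regret on one turn is at most $\sqrt2L$. \emph{Time} $t$ means the end of turn $t$, and $(s,t]$ is the set of turns $s+1,\dots,t$.

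An algorithm has \emph{memory $S$} if it has a state $\sigma_n\in\{0,1\}^S$ at each time $n$, with the following properties. The state $\sigma_0$ is fixed. The action $x_n$ is a function of $n$ and $\sigma_{n-1}$. The state $\sigma_n$ is a function of $n$, $\sigma_{n-1}$, $b_n$ and fresh coins. In particular old coins are lost unless they are stored.

It is easier to work with integer gains. Given a parameter $B$, let $\bar b_n$ be the average coordinate of $b_n$ and put
\[
\gamma_n=\frac{\sqrt B}{L}\,(\bar b_n\one-b_n).
\]
Round each coordinate of $\gamma_n$ towards zero to get the \emph{gain vector} $g_n\in\ZZ^d$. Then $\|g_n\|^2\le B$. Our actions have the form
\begin{equation}\label{action}
x_n=w_n+(1-\one\cdot w_n)\frac{\one}{d},\qquad\text{where } w_n\ge0\text{ and }\one\cdot w_n\le1 .
\end{equation}
Since $\gamma_n\cdot\one=0$ we have
\begin{equation}\label{round}
b_n\cdot(x_n-e_j)=\frac L{\sqrt B}\big(\gamma_n(j)-\gamma_n\cdot w_n\big)\le\frac L{\sqrt B}\big(g_n(j)-g_n\cdot w_n+2\big).
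\end{equation}

A \emph{price} is a sequence of nonnegative integers, one for each turn. We use prices $z^0,z^1,\dots,z^K$ and $z^*$. Capital letters denote sums, so $G_j(s,t]=\sum_{n\in(s,t]}g_n(j)$ and $Z^k(s,t]=\sum_{n\in(s,t]}z^k_n$, and likewise for $Z^*$. The \emph{lead} of label $j$ over the price $z^k$ at time $t$ is
\[
R^k_t(j)=\max_{0\le s\le t}\big(G_j(s,t]-Z^k(s,t]\big)\ge0 .
\]

\section{Regret}

One step of greedy Subgradient adds a multiple of the gain to each weight, subtracts a common amount, and clips at zero. So each weight behaves like a lead over a common price. If the price were given in advance, we could sample from these weights without storing them. We would mark each unit rise of a lead with small probability, and follow the marked label until that rise is undone. The difficulty is that a price computed from the sample is no longer independent of the sample. We therefore build the price in layers. Each layer samples against the price of the layer below and uses what it finds to raise that price.

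Fix the horizon $N$. Let $\ell$ be the least positive integer with $N(600\ell^4)^2\le2^\ell$, so that $\ell=O(\log 2N)$. Define
\[
F=600\ell^4,\qquad W=NF,\qquad B=NF^2,\qquad M=8\ell,\qquad T_\nu=2^{\nu+1}M\quad(\nu=0,1,\dots).
\]
Note that $B\le2^\ell$ and $W=\sqrt{NB}$. Let $H\ge0$ satisfy $T_H\le W/2<T_{H+1}$. Then $H+1\le\ell$.

There are $K=(H+1)M\le8\ell^2$ ordinary layers, in $H+1$ consecutive groups of $M$. Layer $k\le K$ is in group $\nu=\lfloor(k-1)/M\rfloor$ and has parameters $\theta_k=T_\nu$ and $\kappa_k=2^\nu$. Hence
\begin{equation}\label{sumkappa}
\kappa_1+\dots+\kappa_k\le\theta_k\le W/2\qquad\text{and}\qquad\theta_k/\kappa_k=2M .
\end{equation}
There is also a \emph{top layer} $K+1$, with $\kappa_{K+1}=W$.

The state is a list of \emph{tickets}. Ticket $i$ consists of a layer $k_i$, a label $j_i$ and three integers: a \emph{height} $h_i$, a \emph{counter} $c_i$ and a \emph{stake} $r_i$. A new ticket has counter and stake zero. A ticket is \emph{held} on turn $n$ if it is on the list at time $n-1$.

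\medskip
\noindent\rule{\textwidth}{0.6pt}\\
\textbf{Algorithm 1: Sampled Subgradient.} Start with no tickets. On each turn $n\le N$ do the following.
\begin{enumerate}
\item Play (\ref{action}) with $w_n=\sum_i (r_i/\kappa_{k_i})\,e_{j_i}$. Receive $b_n$ and form $g_n$.
\item Let $z^*_n$ be the least integer $z\ge0$ with $\sum_i\big(r_i+g_n(j_i)-z\big)_+/\kappa_{k_i}\le1$. Replace each stake $r_i$ with $\big(r_i+g_n(j_i)-z_n^*\big)_+$.
\item Set $z^0_n=1$. For $k=1,\dots,K$ in order, with $i$ ranging over the tickets of layer $k$:
\begin{enumerate}
\item Let $z^k_n$ be the largest of $z^{k-1}_n+1$ and the numbers $c_i+g_n(j_i)-\theta_k$. Replace each counter $c_i$ with $\big(c_i+g_n(j_i)-z^k_n\big)_+$.
\item Add $g_n(j_i)-z^{k-1}_n$ to each height $h_i$. Discard the tickets with $h_i\notin[1,3\theta_k]$.
\item For each label $j$ and each integer $1\le h\le\min\{g_n(j)-z^{k-1}_n,\theta_k\}$, independently with probability $3\ell/B$, issue a layer-$k$ ticket with label $j$ and height $h$.
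\end{enumerate}
\item In the top layer, add $g_n(j_i)-z^K_n$ to each height and discard the tickets with $h_i<1$. For each $j$ and each integer $1\le h\le g_n(j)-z^K_n$, independently with probability $3\ell/W$, issue a top-layer ticket with label $j$ and height $h$. For each label keep only the highest top-layer ticket.
\item If there are now more than $8000F\ell^3$ tickets, erase them and play $\one/d$ from now on.
\end{enumerate}
\noindent\rule{\textwidth}{0.6pt}

\begin{theorem}\label{main}
Algorithm 1 has memory $O\big(\log^7(2N)\log(2dN)\big)$. For every fixed sequence $b_1,\dots,b_N$ with all $\|b_n\|\le L$, and every label $j$,
\[
\Ex\left[\max_{0\le t\le N}\sum_{n=1}^tb_n\cdot(x_n-e_j)\right]\le4L\sqrt N+3L .
\]
\end{theorem}

The proof has three parts. Lemmas \ref{stakes} and \ref{finance} show the player earns nearly the final price $z^K$. Lemmas \ref{stack}, \ref{contract} and \ref{mass} show few labels have a large lead, so few tickets are needed. Finally, a label that gets far ahead of $z^K$ is caught by the top layer. Until the last step of the proof we analyse the algorithm with step 5 removed.

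Information flows only upwards through the layers. The whole sequence $z^{k-1}$ is determined by the costs and the coins of layers $1,\dots,k-1$, and the stakes influence nothing but $z^*$ and the actions. The first lemma is the usual analysis of greedy Subgradient and is proved in Appendix A.

\begin{lemma}\label{stakes}
(a) Suppose a ticket of layer $k$ with label $j$ is held on every turn of $(s,t]$. Then $G_j(s,t]\le Z^*(s,t]+\kappa_k$. If $k\le K$ then also $G_j(s,t]\le Z^k(s,t]+\theta_k$.

\noindent(b) For each $t\le N$ we have
\[
\sum_{n=1}^tg_n\cdot w_n\ge Z^*(0,t]-N-V,\qquad\text{where}\quad V=\sum_{n=1}^N\ \sum_{i\text{ held on turn }n}\frac{g_n(j_i)^2}{2\kappa_{k_i}}.
\]
\end{lemma}

Next we compare the layered prices with $z^*$. It matters that the errors of successive layers add rather than multiply.

\begin{lemma}\label{finance}
Let $\Theta_k=\kappa_1+\dots+\kappa_k$. For $0\le k\le K$ and $s\le t$,
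\[
Z^k(s,t]\le Z^*(s,t]+(k+1)(t-s)+\Theta_k .
\]
\end{lemma}

\begin{proof}
The case $k=0$ holds since $z^0_n=1$ and $z^*_n\ge0$. Suppose the lemma holds for $k-1$. Fix $s$ and put $f(t)=Z^k(s,t]-Z^*(s,t]-(k+1)(t-s)$. Call turn $t$ \emph{tight} if $z^k_t>z^{k-1}_t+1$. We have $f(s)=0$. We show by induction on $t>s$ that $f(t)\le\Theta_k$ always, and that $f(t)\le\kappa_k$ when $t$ is tight.

Suppose $t$ is not tight. Let $v$ be the last tight turn in $(s,t]$, or $v=s$ if there is none. On $(v,t]$ we have $z^k_n=z^{k-1}_n+1$. So the lemma for $k-1$ gives $f(t)\le f(v)+\Theta_{k-1}\le\kappa_k+\Theta_{k-1}=\Theta_k$.

Suppose $t$ is tight. Then step 3(a) on turn $t$ sets the counter of some layer-$k$ ticket to exactly $\theta_k$. Write $j$ for its label and $c(n)$ for its counter after the update on turn $n$. The counter was zero when the ticket was issued. Let $v<t$ be the larger of $s$ and the last time before $t$ at which the counter was zero. On $(v,t]$ the ticket is held and its counter is never clipped. With Lemma \ref{stakes}(a) this gives
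\[
Z^k(v,t]=G_j(v,t]+c(v)-\theta_k\le Z^*(v,t]+\kappa_k+c(v)-\theta_k .
\]
Hence $f(t)\le\kappa_k+f(v)+c(v)-\theta_k$. If $v=s$ then $f(v)=0$ and $c(v)\le\theta_k$. Otherwise $c(v)=0$, and $f(v)\le\Theta_k\le\theta_k$ by (\ref{sumkappa}). In both cases $f(t)\le\kappa_k$.
\end{proof}

To count tickets we consider all those that could have been issued.

\begin{definition}\label{cand}
Fix a layer $k\le K+1$ and the coins of the layers below it. Put $X_t(j)=G_j(0,t]-Z^{k-1}(0,t]$. A \emph{candidate} is a triple $(j,s,h)$ for which layer $k$ tosses a coin on turn $s$, and it is \emph{selected} if the coin says to issue the ticket. Its \emph{floor} is $\alpha=X_s(j)-h$, and its height at time $t\ge s$ is $X_t(j)-\alpha$. It is \emph{live} at time $t$ if its heights at times $s,\dots,t$ all lie in $[1,3\theta_k]$, or in $[1,\infty)$ for the top layer.
\end{definition}

The candidates and their heights do not depend on the coins of layer $k$. For $k\le K$, the tickets of layer $k$ at time $t$ are exactly the selected live candidates.

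\begin{lemma}\label{stack}
The candidates with label $j$ that are live at time $t$ have distinct heights, each at most $R^{k-1}_t(j)$. One from an earlier turn is higher than one from a later turn.
\end{lemma}

\begin{proof}
The floor of a candidate from turn $s$ is at least $X_{s-1}(j)$. So its height is at most $X_t(j)-X_{s-1}(j)\le R^{k-1}_t(j)$. Candidates from the same turn have distinct floors. A candidate from an earlier turn that is live at time $s-1$ has floor below $X_{s-1}(j)$.
\end{proof}

It follows that a top-layer ticket is never displaced by a newer one. It also lives at least as long as every lower candidate with its label. So at each time the top layer contains the highest selected live candidate of each label, if there is one.

Now let $k\le K$. Call a candidate from turn $s$ a \emph{winner} if it stops being live, on some turn $t$, because its height exceeds $3\theta_k$. Its \emph{span} is $(s,t]$. Its height starts at no more than $\theta_k$, so $G_j(s,t]-Z^{k-1}(s,t]>2\theta_k$. If the winner is selected then Lemma \ref{stakes}(a) gives
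\begin{equation}\label{bonus}
Z^k(s,t]-Z^{k-1}(s,t]>\theta_k .
\end{equation}
Let $E_k$ be the event that every interval of turns containing the spans of at least $B$ winners contains the span of a selected winner. There are at most $N^2$ intervals, so
\begin{equation}\label{Ek}
P(E_k\text{ fails})\le N^2(1-3\ell/B)^B\le N^2e^{-3\ell}.
\end{equation}

The next lemma is the centre of the proof. It says that one layer cuts any large bound on the lead by a constant factor, for all but a few labels. This includes labels the layer never sampled.

\begin{lemma}\label{contract}
Suppose $E_k$ holds. For each time $t$ and each real $Q\ge16\theta_k$, fewer than $B/\theta_k$ labels $j$ satisfy both $R^{k-1}_t(j)\le Q$ and $R^k_t(j)>7Q/8$.
\end{lemma}

\begin{proof}
Write $\theta=\theta_k$ and $Y=Z^k-Z^{k-1}$. Suppose there is a set $J$ of $D=\lceil B/\theta\rceil$ such labels. For each $j\in J$ choose $s_j<t$ with
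\[
X_t(j)-X_{s_j}(j)-Y(s_j,t]>7Q/8 .
\]
Since $X_t(j)-X_{s_j}(j)\le Q$ we get $Y(s_j,t]<Q/8$. Let $s$ be the least of the $s_j$. Every turn adds at least $1$ to $Y$, so
\begin{equation}\label{small}
t-s\le Y(s,t]<Q/8 .
\end{equation}
We will find enough winners in $(s,t]$ to contradict this.

Fix $j\in J$ and an integer $\alpha$ with $X_{s_j}(j)\le\alpha<X_t(j)-3\theta$. There are more than $7Q/8-3\theta$ such integers. Let $t'$ be the first turn after $s_j$ with $X_{t'}(j)>\alpha+3\theta$, and let $v$ be the last turn in $(s_j,t']$ with $X_{v-1}(j)\le\alpha$. Call the pair $(j,\alpha)$ \emph{spoilt} if the jump $X_v(j)-X_{v-1}(j)$ exceeds $\theta$. If the pair is not spoilt then there is a candidate from turn $v$ with label $j$ and floor $\alpha$. By the choice of $v$ and $t'$ it is a winner, with span $(v,t']\subset(s,t]$.

A jump spoils at most as many pairs as its size. That size is at most $g_v(j)$, and if it exceeds $\theta$ then it is at most $g_v(j)^2/\theta$. By the Euclidean bound and (\ref{small}), the number of spoilt pairs is at most
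\[
\sum_{v\in(s,t]}\frac{\|g_v\|^2}\theta\le\frac{(t-s)B}\theta\le\frac{DQ}8 .
\]
Distinct pairs give distinct winners. So we have a family of more than $D(3Q/4-3\theta)$ winners, with labels in $J$ and spans in $(s,t]$.

Cut $(s,t]$ from the left into intervals $I_1,\dots,I_m$ and a remainder. Each $I_i$ is as short as possible subject to containing at least $D\theta$ spans from the family, and the remainder contains fewer than $D\theta$. A span that avoids the last turn of every $I_i$ lies either in the remainder or in some $I_i$ with its last turn removed. There are fewer than $(m+1)D\theta$ such spans. If a span contains turn $v$ then its winner is live at time $v-1$. So by Lemma \ref{stack} each turn lies in at most $3\theta D$ spans from the family. Altogether
\[
D(3Q/4-3\theta)<(m+1)D\theta+3mD\theta,\qquad\text{and so}\qquad m\theta>3Q/16-\theta\ge Q/8 .
\]
Since $D\theta\ge B$ and $E_k$ holds, each $I_i$ contains the span of a selected winner. Now (\ref{bonus}) gives $Y(s,t]\ge m\theta>Q/8$, which contradicts (\ref{small}).
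\end{proof}

Applying this once for each layer bounds the number of live candidates.

\begin{lemma}\label{mass}
Let $1\le k\le K+1$ and $\nu=\lfloor(k-1)/M\rfloor$. If $E_1,\dots,E_{k-1}$ hold then for each time $t$
\[
\sum_{j=1}^d\min\{R^{k-1}_t(j),16T_\nu\}\le640B\ell^2 .
\]
\end{lemma}

\begin{proof}
Prices increase from layer to layer, so leads decrease. First we count the labels with $R^0_t(j)>0$. For such a label there is $m\ge1$ such that its gains on the last $m$ turns sum to more than $m$. The gains are integers, so their squares also sum to more than $m$. Let $2^i$ be the least power of two with $2^i\ge m$. Then the squares over the last $\min\{2^i,t\}$ turns sum to more than $2^{i-1}$. The same sum taken over all labels is at most $2^iB$, so each $i$ accounts for at most $2B$ labels. There are at most $\ell$ values of $i$. Hence at most $2B\ell$ labels have $R^{k-1}_t(j)>0$.

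Next take a group $\mu<\nu$. All its layers are below $k$. Every lead is at most $N\sqrt B\le2^{3\ell/2}$. Put $Q_i=\max\{16T_\mu,(7/8)^i2^{3\ell/2}\}$ and apply Lemma \ref{contract} to the $i$th layer of the group with $Q=Q_{i-1}$. By induction, all but $iB/T_\mu$ labels have lead at most $Q_i$ over the price of that layer. Since $(7/8)^8\,2^{3/2}<1$ and $M=8\ell$ we have $Q_M=16T_\mu$. Hence at most $MB/T_\mu$ labels have $R^{k-1}_t(j)>16T_\mu$.

Since $16T_{\mu+1}-16T_\mu=16T_\mu$ and $\nu\le\ell$, the sum in the lemma is at most
\[
16T_0\cdot2B\ell+\sum_{\mu<\nu}16T_\mu\cdot\frac{MB}{T_\mu}\le64MB\ell+16MB\ell=640B\ell^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Heights are at most $N\sqrt B$, and counters and stakes are at most $W$. So a ticket takes $O(\ell+\log d)$ bits. Step 5 limits the list to $O(\ell^7)$ tickets, which gives the memory bound. For the regret bound fix the label $j$.

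\emph{The list stays short.} Condition on the coins below layer $k$ and suppose $E_1,\dots,E_{k-1}$ hold. For $k\le K$ the number of layer-$k$ tickets at time $t$ is a sum of independent indicators. By Lemmas \ref{stack} and \ref{mass} its mean is at most $(3\ell/B)\cdot640B\ell^2=1920\ell^3$. In the top layer each label $j'$ is present independently, with probability at most
\[
\min\Big\{1,\frac{3\ell}WR^K_t(j')\Big\}\le\frac{3\ell}W\min\{R^K_t(j'),16T_{H+1}\}.
\]
So the mean number of top-layer tickets is at most $1920F\ell^3$. By the Chernoff bound (Appendix B), each count exceeds twice our bound on its mean with probability at most $e^{-3\ell}$. If no count does so, there are at most $3840\ell^3(K+F)\le8000F\ell^3$ tickets.

\emph{The top layer catches $j$.} Condition on the ordinary layers and write $X_t=G_j(0,t]-Z^K(0,t]$. Suppose $X_t\ge W$. For each $\alpha\in\{0,\dots,W-1\}$ consider the last turn $s\le t$ with $X_{s-1}\le\alpha$. It has a top-layer candidate with label $j$ and floor $\alpha$, and this candidate is live at time $t$. One of these $W$ candidates is selected, except with probability $(1-3\ell/W)^W\le e^{-3\ell}$. Let $s$ be its turn. Then $X_s\le W+\sqrt B$. The top-layer ticket with label $j$ at time $s$ is at least as high as this candidate, so it is held throughout $(s,t]$. By Lemma \ref{stakes}(a),
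\begin{equation}\label{split}
G_j(0,s]\le Z^K(0,s]+W+\sqrt B\qquad\text{and}\qquad G_j(s,t]\le Z^*(s,t]+W .
\end{equation}
If instead $X_t<W$ then (\ref{split}) holds with $s=t$.

Let $E$ be the event that the list never exceeds the limit in step 5, and that for every $t$ some $s\le t$ satisfies (\ref{split}). By (\ref{Ek}) and the two paragraphs above,
\[
P(E\text{ fails})\le\big(KN^2+(K+1)N+N\big)e^{-3\ell}\le\frac{4KN^2}{B^3}\le\frac1N .
\]

\emph{The term $V$ is small.} By Lemma \ref{stack} an ordinary layer $k$ has at most $3\theta_k$ live candidates with any one label. The top layer has at most one ticket for each label. The gains are fixed, so (\ref{sumkappa}) gives
\[
\Ex[V]\le N\sum_{k=1}^K3\theta_k\cdot\frac{3\ell}B\cdot\frac B{2\kappa_k}+\frac{NB}{2W}=9\ell MKN+\frac W2\le576\ell^4N+\frac W2 .
\]

\emph{Conclusion.} On $E$, combine (\ref{split}) with Lemma \ref{finance} and (\ref{sumkappa}) to get, for every $t$,
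\[
G_j(0,t]\le Z^*(0,t]+(K+1)N+\tfrac52W+\sqrt B .
\]
By (\ref{round}) and Lemma \ref{stakes}(b), the regret against $e_j$ up to any time $t$ is then at most
\[
\frac L{\sqrt B}\Big((K+4)N+\tfrac52W+\sqrt B+V\Big).
\]
This is nonnegative. Since $K+4+576\ell^4\le F$, its expectation is at most $L(4W+\sqrt B)/\sqrt B=4L\sqrt N+L$. Now restore step 5. On $E$ it changes nothing. Off $E$ the regret is at most $\sqrt2LN$, which adds at most $\sqrt2L$ to the expectation.
\end{proof}

\section{Pseudo-Regret}

Algorithm 1 is built on greedy Subgradient, which is not universal \cite{AL19}. To get constant pseudo-regret we use it to nominate a vertex, and stay on that vertex until there is evidence against it.

\medskip
\noindent\rule{\textwidth}{0.6pt}\\
\textbf{Algorithm 2: Anytime Sampled Subgradient.} Epoch $m=0,1,\dots$ consists of the $N_m=2^m$ turns starting from turn $2^m$. In epoch $m$ do the following.
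\begin{enumerate}
\item Simulate a fresh copy of Algorithm 1 with horizon $N_m$ for the whole epoch, and write $\tilde x_n$ for its actions. On one uniformly random turn $n$ of the epoch, draw a label $J_m$ from the distribution $\tilde x_n$.
\item Let the \emph{favourite} $f_m$ be the majority value of $J_{m-1},J_{m-2},J_{m-3}$. If $m<3$ or there is no majority, use an arbitrary fixed label.
\item Play $e_{f_m}$ and add up the numbers $b_n\cdot(e_{f_m}-\tilde x_n)$, each rounded down to a multiple of $L/N_m$. The \emph{alarm} sounds when the total first exceeds $L\sqrt{N_m}$.
\item After the alarm, start another fresh copy of Algorithm 1 with horizon $N_m$, and play its actions for the rest of the epoch.
\end{enumerate}
\noindent\rule{\textwidth}{0.6pt}

\begin{theorem}\label{universal}
Up to turn $N$, Algorithm 2 has memory $O\big(\log^7(2N)\log(2dN)\big)$.

\noindent(a) For every fixed sequence with all $\|b_n\|\le L$, every $N$ and every label $j$,
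\[
\Ex\left[\sum_{n=1}^Nb_n\cdot(x_n-e_j)\right]\le62L\sqrt N .
\]
(b) Suppose $a_1,a_2,\dots$ are i.i.d with mean $a$ and all $\|a_n\|\le L$. Suppose there is a unique optimal label $j^*$, and put $\Delta=\min_{j\ne j^*}\big(a(j)-a(j^*)\big)>0$. Then
\[
\Ex\left[\sum_{n=1}^\infty a\cdot(x_n-e_{j^*})\right]\le\frac{4300L^2}\Delta ,
\]
and almost surely $x_n=e_{j^*}$ for all large $n$.
\end{theorem}

We use a worst-case bound for the early epochs. For the later ones we show the favourite is usually optimal and the alarm usually stays silent.

\begin{lemma}\label{epoch}
For fixed costs and any favourite, the expected regret against $e_j$ over any fixed initial part of epoch $m$ is at most $18L\sqrt{N_m}$.
\end{lemma}

\begin{proof}
Consider the turns on which the favourite is played. Before the last of them the rounded total is at most $L\sqrt{N_m}$, and rounding loses at most $L$ in all. So over these turns
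\[
\sum_n b_n\cdot(e_{f_m}-\tilde x_n)\le L\sqrt{N_m}+L+\sqrt2L .
\]
These turns form a random initial segment of the epoch. Theorem \ref{main} bounds the maximum over all initial segments, so the simulated copy has expected regret at most $4L\sqrt{N_m}+3L$ on them. Given the alarm time, the same bound holds for the second copy on the remaining turns. The total is $9L\sqrt{N_m}+(7+\sqrt2)L\le18L\sqrt{N_m}$.
\end{proof}

For the next lemma assume the setting of Theorem \ref{universal}(b), and put $v_m=\Delta\sqrt{N_m}/L$.

\begin{lemma}\label{alarm}
We have $P(f_m\ne j^*)\le1176/v_m^2$. Given $f_m=j^*$, the alarm sounds in epoch $m$ with probability at most $e^{-v_m}$.
\end{lemma}

\begin{proof}
Write $\rho_n=1-\tilde x_n(j^*)$. Since $\tilde x_n$ is independent of $a_n$, we can apply Theorem \ref{main} to each realisation of the costs and sum over epoch $m$ to get
\[
\Delta\sum_n\Ex[\rho_n]\le\Ex\sum_na\cdot(\tilde x_n-e_{j^*})=\Ex\sum_na_n\cdot(\tilde x_n-e_{j^*})\le7L\sqrt{N_m}.
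\]
Hence $P(J_m\ne j^*)\le7/v_m$. The labels $J_m$ depend on disjoint sets of costs and coins, so they are independent. For $m\ge3$ the favourite can be wrong only if two of three labels are wrong. This has probability at most $3(7\sqrt8/v_m)^2=1176/v_m^2$. For $m<3$ the bound exceeds $1$, because $\Delta\le\sqrt2L$.

Now let $\xi_n=a_n\cdot(e_{j^*}-\tilde x_n)$. Given the past, $\xi_n$ has mean at most $-\Delta\rho_n$ and absolute value at most $\sqrt2L\rho_n$. For $\lambda=\Delta/L^2$, Hoeffding's lemma bounds the conditional mean of $e^{\lambda\xi_n}$ by $\exp(-\lambda\Delta\rho_n+\lambda^2L^2\rho_n^2)\le1$. So $\exp(\lambda\sum\xi_n)$ is a supermartingale over the epoch. When $f_m=j^*$ the alarm requires a partial sum of the $\xi_n$ to exceed $L\sqrt{N_m}$. By Ville's inequality this has probability at most $e^{-v_m}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{universal}]
The state consists of two copies of Algorithm 1 with horizon at most $N$, a bounded number of labels, and a bounded number of integers of size $O(N^2)$. This gives the memory bound. For (a), sum Lemma \ref{epoch} over the epochs with $N_m\le N$ and use $18/(1-2^{-1/2})<62$.

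For (b), each $x_n$ is independent of $a_n$. So Lemma \ref{epoch} bounds the pseudo-regret of epoch $m$ by $18L\sqrt{N_m}$, conditional on everything before the epoch. If $f_m=j^*$ there is no pseudo-regret up to the alarm. The costs and coins after the alarm are fresh, so by Theorem \ref{main} the conditional pseudo-regret after it is at most $7L\sqrt{N_m}$. By Lemma \ref{alarm} and $e^{-v}\le v^{-2}$, epoch $m$ contributes at most
\[
18L\sqrt{N_m}\,\min\Big\{1,\frac{1177}{v_m^2}\Big\}=\frac{18L^2}\Delta\min\Big\{v_m,\frac{1177}{v_m}\Big\}.
\]
The $v_m$ are geometric with ratio $\sqrt2$. So the last minima sum to at most $2\sqrt{1177}/(1-2^{-1/2})<235$, and the bound follows. Finally, epoch $m$ contains an action other than $e_{j^*}$ with probability at most $1177/v_m^2$. These probabilities are summable, and the Borel--Cantelli lemma gives the last claim.
\end{proof}

\section{Counterexamples}

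Our algorithms are not lazy, they use randomness, and they rely on the Euclidean bound. Here we show that each of these is necessary for polylogarithmic memory.

\subsection{Lazy Algorithms Need Large Memory}

A finite memory cannot hold an exact real sum. So we ask for laziness only on a grid, and only approximately.

\begin{definition}
An algorithm is \emph{lazy at resolution $u$} if the following holds for each $n$. Whenever two sequences of $n$ cost vectors in $u\ZZ^d$, all of norm at most $L$, have the same sum, the two expected actions on turn $n+1$ differ by at most $1/8$ in each coordinate.
\end{definition}

Lazy Subgradient, Hedge, and Follow the Regularised or Perturbed Leader, with parameters fixed in advance, are lazy at every resolution. So is any implementation that only samples a vertex from a close approximation to their actions. On the grid they can be run by storing $d$ integers.

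It was observed in \cite{SWXZ} that identifying the best vertex takes $\Omega(d)$ bits. We show that a lazy algorithm with small regret cannot avoid a task of this kind, and finish with the standard argument for the index problem \cite{KNR}.

\begin{theorem}\label{lazy}
Let $1\le k\le d-1$ and $u=L/(4\sqrt k)$. Suppose an algorithm with memory $S$, possibly randomised, is lazy at resolution $u$. Suppose its expected regret after $N$ turns is at most $LN/(64\sqrt k)$, against every vertex, on every constant sequence $b,b,\dots,b$ with $b\in u\ZZ^d$ and $\|b\|\le L$. Then $S\ge k/6$.

In particular, an algorithm that is lazy at every resolution and has expected regret at most $CL\sqrt N$ has
\[
S\ge\frac16\min\Big\{d-1,\Big\lfloor\frac N{(64C)^2}\Big\rfloor\Big\}.
\]
\end{theorem}

\begin{proof}
For signs $\xi\in\{-1,1\}^k$ and $i\le k$ define
\[
b^\xi=2u\sum_{j\le k}\xi(j)e_j,\qquad b^i=4u\sum_{j\le k,\ j\ne i}e_j,\qquad b^{\xi,i}=\frac{b^\xi+b^i}2 .
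\]
All three lie in $u\ZZ^d$ and have norm at most $L$. The $i$th coordinate of $b^{\xi,i}$ is $u\xi(i)$. Its other coordinates up to $k$ are at least $u$, and the rest are zero. Put $\chi=1$ if $\xi(i)=-1$, and $\chi=0$ otherwise. On the cost $b^{\xi,i}$, an action $x$ has regret at least $u|x(i)-\chi|$ against the best vertex. So on the constant sequence $b^{\xi,i}$ the hypothesis gives
\[
\sum_{n=1}^N\big|\Ex[x_n(i)]-\chi\big|\le\frac{LN}{64u\sqrt k}=\frac N{16}.
\]
At least $N/2$ of the turns are odd. Hence there is an odd turn $2m+1\le N$ on which the summand, averaged over all $\xi$ and $i$, is at most $1/8$.

Now give the algorithm $m$ copies of $b^\xi$ followed by $m$ copies of $b^i$. The sum is $2m\,b^{\xi,i}$. By laziness the average of $|\Ex[x_{2m+1}(i)]-\chi|$ on these sequences is at most $1/4$.

Let $\xi$ be uniform and let $\sigma_m$ be the state after the first block. From $\sigma_m$ alone we can guess any $\xi(i)$. We run the second block and guess $-1$ with probability $x_{2m+1}(i)$. The error probability, averaged over $i$, is at most $1/4$. Lemma \ref{info}(a) in Appendix B gives $S\ge k/6$. For the last claim take $k$ to be the minimum in the statement, if it is positive.
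\end{proof}

Constant sequences are i.i.d. For $k=d-1$ each $b^{\xi,i}$ has a unique optimal vertex, with gap $u$, and these are the only constant sequences the proof uses. So even the pseudo-regret bound $CL^2/\Delta$ alone forces a lazy algorithm to use $(d-1)/6$ bits, once $N\ge256C(d-1)$.

\subsection{Deterministic Algorithms Need Large Memory}

Linear lower bounds of the following kind are known for costs in the cube \cite{WZZ,PR}. In the Euclidean scaling they say that a deterministic algorithm with $O(L\sqrt N)$ regret needs $\Omega(\min\{d,N\})$ bits.

\begin{theorem}\label{det}
If $d\ge4(S+1)$, then every deterministic algorithm with memory $S$ has regret at least $LN/(8\sqrt{S+1})$ on some sequence with all $\|b_n\|\le L$.
\end{theorem}

\begin{proof}
Put $k=4(S+1)$ and $u=L/\sqrt k$. For $A\subset\{1,\dots,k\}$ let $b^A=-u\sum_{j\in A}e_j$. We choose states $\sigma_n$ and families $\mathcal F_n$ of sets inductively. The state $\sigma_{n-1}$ determines $x_n$. By pairing sets with their complements, at least $2^{k-1}$ sets $A$ have $b^A\cdot x_n\ge-u/2$. Some family $\mathcal F_n$ of at least $2^{k-1-S}$ of these sets leads to a single next state $\sigma_n$. The union of $\mathcal F_n$ has at least $k-1-S=3k/4$ elements.

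So some label $j$ lies in this union on at least $3N/4$ turns. On each turn choose $A_n\in\mathcal F_n$, with $j\in A_n$ if possible. On the costs $b^{A_n}$ the algorithm passes through the states $\sigma_n$ and pays at least $-uN/2$. The vertex $e_j$ pays at most $-3uN/4$.
\end{proof}

\subsection{Beyond the Euclidean Norm}\label{beyond}

For $q>2$, the next theorem shows that the best dimension-free rate with polylogarithmic memory is $N^{1-1/q}$, up to logarithmic factors. Part (a) follows from Theorem \ref{main}. Part (b) rescales the lower bound of \cite{SWXZ}, and we prove it by the method of Shamir \cite{Sh}.

\begin{theorem}\label{qnorm}
Let $2<q<\infty$ and $N\ge2$, and assume only that all $\|b_n\|_q\le L$.

\noindent(a) Given $N$, $L$ and $q$, there is an algorithm with the memory of Theorem \ref{main} and expected regret at most $9LN^{1-1/q}$ on every fixed sequence.

\noindent(b) If $S\ge1$ and $d\ge NS$, then every algorithm with memory $S$ has pseudo-regret at least $LN^{1-1/q}S^{-1/q}/16$ after $N$ turns for some i.i.d costs.
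\end{theorem}

\begin{proof}
(a) Let $\varepsilon=LN^{-1/q}$ and set to zero every coordinate smaller than $\varepsilon$ in absolute value. This changes the regret by at most $2\varepsilon N$. The new vectors have squared Euclidean norm at most $\varepsilon^{2-q}L^q=L^2N^{1-2/q}$. By Theorem \ref{main}, Algorithm 1 has expected regret at most $7LN^{1-1/q}$ on them.

(b) Put $k=NS$ and $u=Lk^{-1/q}$. Let $a_n=-u\sum_{j\le k}\xi_n(j)e_j$ for independent signs $\xi_n(j)$. Write $P_0$ for the law of $(\sigma_1,\dots,\sigma_N)$ when all the signs are fair, and $P_j$ for its law when the signs of label $j$ have mean $1/4$ instead. Let $\mu_{n,j}=\Ex_0[\xi_n(j)\mid\sigma_{n-1},\sigma_n]$, which has mean zero under $P_0$. The transition probabilities under $P_j$ are those under $P_0$ multiplied by $1+\mu_{n,j}/4$. Since $-\ln(1+y)\le-y+y^2$ for $|y|\le1/4$, Lemma \ref{info}(b) gives
\[
\frac1k\sum_{j\le k}\mathrm{KL}(P_0\,\|\,P_j)\le\frac1{16k}\sum_{n=1}^N\sum_{j\le k}\Ex_0[\mu_{n,j}^2]\le\frac{2NS}{16k}=\frac18 .
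\]
By the Pinsker and Jensen inequalities, the total variation distance between $P_0$ and $P_j$ is at most $1/4$ on average over $j$. The average action $\bar x=\frac1N\sum_nx_n$ is a function of the states. So some $j$ has $\Ex_j[\bar x(j)]\le1/k+1/4\le3/4$. For that $j$ the pseudo-regret is $\frac14uN(1-\Ex_j[\bar x(j)])\ge uN/16$.
\end{proof}

\section*{Appendix A: Regret of the Greedy Step}

\begin{proof}[Proof of Lemma \ref{stakes}]
(a) Step 2 keeps the stake in $[0,\kappa_k]$ and changes it by at least $g_n(j)-z^*_n$ on each turn. Step 3(a) keeps the counter in $[0,\theta_k]$ and changes it by at least $g_n(j)-z^k_n$. Sum over $(s,t]$.

(b) Let $\Phi_n=\sum_ir_i^2/(2\kappa_{k_i})$, summed over the list at time $n$. For each ticket held on turn $n$ put $y_i=r_i+g_n(j_i)$, where $r_i$ is the stake at time $n-1$. For real $y$ and $z\ge0$ we have
\[
y^2\ge(y-z)_+^2+2z(y-z)_+ .
\]
Suppose $z_n^*\ge1$ and take $z=z^*_n-1$. By minimality of $z^*_n$ we have $\sum_i(y_i-z)_+/\kappa_{k_i}>1$. Hence
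\[
\sum_i\frac{y_i^2}{2\kappa_{k_i}}\ge\sum_i\frac{(y_i-z^*_n)_+^2}{2\kappa_{k_i}}+z^*_n-1 .
\]
This also holds when $z^*_n=0$. Discarding tickets cannot increase $\Phi$, and new tickets have stake zero. So the sum on the right is at least $\Phi_n$. Expanding the left side gives
\[
\Phi_{n-1}+g_n\cdot w_n+\sum_i\frac{g_n(j_i)^2}{2\kappa_{k_i}}\ge\Phi_n+z^*_n-1 .
\]
Sum over $n\le t$ and use $\Phi_0=0\le\Phi_t$.
\end{proof}

\section*{Appendix B: Probability}

We use the following standard inequalities.
\begin{itemize}
\item \emph{Chernoff.} A sum of independent indicators with mean at most $\mu$ exceeds $2\mu$ with probability at most $e^{-\mu/3}$.
\item \emph{Hoeffding's lemma.} If $|\xi|\le c$ then $\Ex[e^{\lambda\xi}]\le\exp(\lambda\Ex[\xi]+\lambda^2c^2/2)$.
\item \emph{Ville.} A nonnegative supermartingale started at $1$ ever reaches $y$ with probability at most $1/y$.
\item \emph{Pinsker.} The total variation distance between $P$ and $P'$ is at most $\sqrt{\mathrm{KL}(P\|P')/2}$.
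\end{itemize}
See \cite{CT} for the facts about entropy used in the last lemma.

\begin{lemma}\label{info}
Let $\xi$ be uniform on $\{-1,1\}^k$ and let $\sigma$ be a random variable with at most $2^S$ values.

\noindent(a) Suppose each $\xi(i)$ can be guessed from $\sigma$ and independent coins, with error probabilities whose average is at most $1/4$. Then $S\ge k/6$.

\noindent(b) We have $\sum_i\Ex\big[\Ex[\xi(i)\mid\sigma]^2\big]\le2S$.
\end{lemma}

\begin{proof}
Measure information in bits and write $H_2$ for the binary entropy. Since the signs are independent, $\sum_iI(\xi(i);\sigma)\le I(\xi;\sigma)\le S$. For (a), Fano's inequality and concavity of $H_2$ bound the left side below by $k(1-H_2(1/4))\ge k/6$. For (b), apply Pinsker's inequality to the conditional law of $\xi(i)$ to get $I(\xi(i);\sigma)\ge\Ex\big[\Ex[\xi(i)\mid\sigma]^2\big]/(2\ln2)$.
\end{proof}

\end{document}
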